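# Service Function Chaining without Tags: Nearly Lossless Rounding of Spread Flows in Full-Duplex Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A switch can tell the stages of a service chain apart without packet tags if the route never repeats a directed link. Flow-based linear programs ignore this requirement, and sampling from their solutions can violate it with probability one. We show that in full-duplex networks the requirement costs almost nothing, provided that the fractional solution is sufficiently spread. Consider a chain with $k$ legs and prescribed middleboxes, and suppose that no directed link carries more than a $1/L$ fraction of any leg, where $L=(k/\epsilon)^{O(1)}$. Then the flow can be rounded to a distribution over tag-free routes that raises the load of each directed link by at most $\epsilon$ times the load in its two directions. The threshold $L$ does not depend on the size of the network or on path lengths, and for fixed $k$ the rounding takes expected polynomial time. With symmetric link capacities and a logarithmic margin of switch memory, tag-free routing therefore nearly matches the throughput and rule counts of every such spread solution. We also show that $L$ must grow at least linearly in $k$ and in $1/\epsilon$, and that no threshold suffices with one-way links.**

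## I. Introduction

A service chain sends traffic through several middleboxes in a given order, so its route may return to a switch many times. The switch must then know which stage a packet has reached. Systems such as SIMPLE [2] and FlowTags [3] record this in a tag. Gushchin, Walid and Tang [1] instead use routes that traverse each directed link at most once, so that the incoming interface identifies the stage. Given a list of such routes, they optimize throughput under link, middlebox and switch memory constraints.

This leaves a basic question open: does a good list exist? With tags, the legs of a chain can be routed independently by linear programming. Without tags, they must follow disjoint paths. One could sample the legs from a fractional solution and reject collisions, but this fails however thinly the flow is spread. If one leg crosses a hexagonal mesh from left to right and another from bottom to top, every sampled pair may share a directed link. Long legs can collide an unbounded number of times.

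The goal of this work is to remove all collisions at a negligible price. We need two assumptions: links work in both directions, and each leg is spread over sufficiently many links. Under them we obtain the following.

- Every fractional route can be rounded to tag-free routes with nearly the same expected load on every directed link (Theorem 1). The required spread is polynomial in the chain length and in $1/\epsilon$, and is independent of the network.
- Throughput and rule counts are nearly preserved, and no constraint is violated, if capacities are symmetric and switches have a small margin of memory (Corollary 1).
- Neither assumption can be dropped (Proposition 1).

Theorem 1 holds for arbitrary source-destination pairs, so it is also a rounding theorem for arc-disjoint paths in symmetric digraphs. The earlier rounding results that we know of for general networks depend on the network size or the path lengths, or allow paths to share links (Section V). Our result is asymptotic: the exponent in $L$ is large, and we have not optimized it.

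Section II gives the model and the theorems. Section III describes the algorithm and proves its guarantee. Section IV derives the consequences for throughput and memory and examines the assumptions. Section V reviews related work, and Section VI concludes.

## II. Problem Formulation

### A. Network Resources and Commodities

The switches form a directed multigraph $G$. It is *full-duplex*: its arcs come in opposite pairs $e,\bar e$, and each pair is a *link*. Every middlebox is attached to a host switch by a link of its own. Arcs and middleboxes have capacities, and switch $v$ can hold $b(v)$ rules.

A commodity has a source, a destination, a demand, and a chain of at most $k-1$ distinct functions. Once a middlebox is chosen for each function, its route consists of at most $k$ *legs*, which join the source, the successive hosts and the destination. As in [1], a route is *admissible* if it repeats no arc, that is, if its legs are arc-disjoint paths. It needs one rule at $v$ for each leg that contains $v$.

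### B. Routing via Spread Flows

Fix legs $(s_1,t_1),\dots,(s_k,t_k)$ with $s_i\ne t_i$. They need not be consecutive. A *fractional route* consists of a unit $s_i$–$t_i$ flow $f_i$ for each $i$. We write $f=\sum_i f_i$. The fractional route is *$L$-spread* if $f_i(e)\le 1/L$ for every $i$ and every arc $e$ of $G$.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $0<\epsilon\le 1/2$ and $L\ge(k/\epsilon)^C$. For every $L$-spread fractional route in a full-duplex network, there is a distribution over admissible routes such that*

$$\mathrm P[e\text{ is used}]\le f(e)+\epsilon\big(f(e)+f(\bar e)\big)\quad\text{for every arc } e.\tag{1}$$

*For fixed $k$, it can be computed in expected time polynomial in the input size and $1/\epsilon$.*

We prove a statement about lengths first. Throughout, $O(\cdot)$ hides only absolute constants.

**Theorem 2** *Under the assumptions of Theorem 1, let $\rho=1/\epsilon$ be an integer, and let the arc lengths $w\ge0$ satisfy $w(\bar e)\le\rho\,w(e)$ for all $e$. Then there is an admissible route of length at most $(1+O(\epsilon))\sum_e w(e)f(e)$. For fixed $k$, it can be found in expected polynomial time.*

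*Proof of Theorem 1:* Given arc prices $p\ge0$, apply Theorem 2 with $w(e)=p(e)+\epsilon p(\bar e)$. The route it returns has price at most
$$(1+O(\epsilon))\sum_e p(e)\big(f(e)+\epsilon f(\bar e)\big).$$
By Farkas' lemma, some distribution uses every arc $e$ with probability at most $(1+O(\epsilon))(f(e)+\epsilon f(\bar e))$. Rescaling $\epsilon$ and enlarging $C$ gives (1). Theorem 2 is a separation oracle for the dual system, so the ellipsoid method finds the distribution, as in [11]. ■

## III. Randomized Routing Algorithm

This section proves Theorem 2 in five steps. Step 1 replaces each flow by many disjoint shortest paths. Step 2 organizes them into a *track* of small, well-connected *cells*, outside which different tracks never touch. Step 3 plans the legs along the tracks, with a small discount for sharing. Legs that run together in the same direction then merge, and three tracks are rarely in use at one place. Step 4 isolates the remaining long contacts between two tracks. Step 5 resolves these by flow cancellation, and resolves all other contacts by local crossbars of negligible total length.

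We use one result from graph minor theory. A *separation* $(A,B)$ of an undirected graph is a pair of edge-disjoint subgraphs that cover it, and its *order* is $|V(A)\cap V(B)|$. A *tangle* of order $\kappa$ designates one side of each separation of order below $\kappa$ as *small*, so that no small side contains all vertices and no three small sides cover the graph. A vertex set $Z$ is *free* if it lies in the small side of no separation of order below $|Z|$.

**Rooted grid theorem** (Marx, Seymour and Wollan [8]). *For every $g$ there is $\kappa$ such that the following holds. If $Z$ is free in a tangle of order $\kappa$ and $1\le|Z|\le g$, then the graph has a $g\times g$ grid minor in which each of the first $|Z|$ branch sets of the first column contains a vertex of $Z$.*

The proof in [8] starts from a grid minor of size polynomial in $g$ that agrees with the tangle. The polynomial grid theorem [9], in its form for tangles [10], therefore gives $\kappa=g^{O(1)}$. Only the polynomial dependence of $L$ on $k$ uses this bound. We fix $g=6k^2$ and a corresponding $\kappa\ge g$.

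**Lemma 1** *Let $Z$ be free in a tangle of order $\kappa$, with $|Z|\le2k$. For every partition of $Z$ into ordered pairs, the pairs can be connected by paths that use each edge at most once in each direction.*

*Proof:* We first route in the grid. Give each pair a private strip of $4k+1$ columns. Its path runs right along its source row to the middle of the strip, moves vertically to its destination row, and runs left to the first column. In each row that it crosses on the way, it takes one horizontal step against the traffic of that row.

These paths are arc-disjoint. Their union has maximum degree three, even with a pendant edge added at each root. Each branch set can therefore be replaced by a tree with at most three legs, one for each incident edge, and the paths lift to the graph. ■

Table I lists the parameters in the order in which they are chosen. Here $C_0$ is a large constant. The letter $P$ stands for a polynomial in $k,\kappa,\rho$ that is independent of $\gamma,R,r,N$ and may change between occurrences. The polynomials in the table are taken large enough, with $1/\gamma$ and $1/R$ integers. We may assume that $\epsilon$ is small.

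TABLE I: Parameters.

| Value | Role |
|---|---|
| $\tau=C_0k^3\rho^2\kappa$ | contacts needed to join two cells |
| $M=44\rho k\tau$ | lanes in a segment of a track |
| $\gamma=\epsilon/P$ | discount for sharing |
| $R=\epsilon\gamma^3/P$, $\;E=10\rho R$ | cell spacing, transfer length |
| $H=k\rho^4MR$, $\;Y=30\rho^2H$ | block length, inspection radius |
| $r=R^2/(10\rho)$, $\;q=R/r$ | piece length, cell spacing in pieces |
| $N$, given by Lemma 2 | lanes per leg |

We need $L\ge 2kN/\epsilon$, and this quantity is $(k/\epsilon)^{O(1)}$.

### A. Step 1: Disjoint Shortest Lanes

Let $\Lambda=\sum_e w(e)f(e)$. After deleting unused links and slightly increasing all lengths, we may assume $w>0$. (If $\Lambda=0$, all remaining lengths vanish and we use unit lengths instead.)

Minimize the total length of unit flows for the $k$ legs, subject to a total load of at most $1/N$ on each link. The flow $f$ is feasible, with loads at most $\epsilon/N$. Let $y\ge0$ be optimal dual prices of the links. Let $\operatorname{dist}$ denote distance under $\ell=w+y$, and put $\Delta=\sum_i\operatorname{dist}(s_i,t_i)$. The optimum is $\Delta-\frac1N\sum y\ge0$, so

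$$\Delta\le\sum_e\ell(e)f(e)\le\Lambda+\frac\epsilon N\sum y\le\Lambda+\epsilon\Delta .$$

Scale so that $\Delta=1$. It now suffices to find an admissible route of $\ell$-length $1+O(\epsilon)$. All lengths below refer to $\ell$, which still satisfies $\ell(\bar e)\le\rho\,\ell(e)$. Put
$$\sigma(u,v)=\max\{\operatorname{dist}(u,v),\operatorname{dist}(v,u)\}.$$

By complementary slackness, the optimal flow of leg $i$ lies in the acyclic graph of shortest $s_i$–$t_i$ paths. Multiplying it by $N$ and using flow integrality gives $N$ link-disjoint shortest paths, the *lanes* of leg $i$.

Subdivide links so that every arc of a lane is shorter than $r$. Then split each vertex into one copy per incident link, and join two copies by a link of length zero whenever some lane uses their links consecutively. Distances between copies always mean distances between their originals. The lanes of one leg are now vertex-disjoint, including their ends. It suffices to connect, for each $i$, the start of some lane of leg $i$ to the end of some lane of leg $i$. Arc-disjoint walks of this kind project to arc-disjoint walks in $G$.

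The *height* of $v$ for leg $i$ is $\operatorname{dist}(s_i,v)$. The vertices of a lane with height in $[xr,(x+1)r)$ form its *piece* of index $x$. A lane has at most $m=1/r+1$ pieces, each of $\sigma$-diameter below $\rho r$. Two subgraphs *meet* if they share a vertex.

### B. Step 2: Randomization

**Lemma 2** *Let $N$ be a sufficiently large polynomial in $k$, $M$ and $m$. In expected polynomial time we can find, for each leg, a possibly empty sequence of indices, called stops, that are at least $q$ apart. The stops cut the range of indices into segments, with consecutive segments sharing their stop. We can also choose $M$ lanes for each segment so that the following hold.*

*(a) At a stop $x$, the $2M$ lanes of the two segments are distinct, and their pieces of index $x$ all meet one piece, the anchor of the stop.*

*(b) Every two of these $2M$ pieces meet a common piece, their helper. The helpers of a stop lie on distinct lanes of other legs.*

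*(c) Call an index exposed if it lies in $[x,x+q)$ for some stop $x$ of the leg. Within a segment, a piece of a chosen lane with an unexposed index meets no chosen lane and no helper of another leg.*

*Proof:* Let $\eta=1/(C_0k^3m^3M^3)$ and $K=2km\eta N$. Repeat two operations for as long as either applies.

- Permanently label a piece *quiet* if it meets fewer than $\eta N$ surviving lanes of other legs.
- Delete a lane if it meets at least $K$ quiet pieces of other legs.

There are at most $kNm$ pieces, and each is counted against fewer than $\eta N$ deleted lanes. Hence at most $N/2$ lanes are deleted. Call the unlabeled pieces of surviving lanes *busy*.

Draw $\alpha=\lceil(k/\eta)\ln(4kNm)\rceil$ surviving lanes uniformly and independently. With probability at least $3/4$, every busy piece meets a drawn lane of another leg. Choose a piece that it meets on such a lane as its anchor.

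Call two pieces of one leg *twins* if at least $2M^2$ surviving lanes of other legs have a piece meeting both. Two pieces that are not twins share an anchor with probability at most $2M^2\alpha/N$. By Markov's inequality, with probability at least $3/4$ this happens for at most $X=8k^2m^2M^2\alpha N$ pairs. Fix an outcome with both properties.

Define stops on each surviving lane greedily. Take its first busy index, then the first busy index at least $q$ later, and so on. The *type* of a resulting segment records its end stops and the anchors of the lane's pieces there. A leg has at most $\Theta=(\alpha m^2+1)^2$ types.

Independently for each leg, draw a uniform surviving lane and adopt its stops. For each of its segments, draw $M$ lanes of the leg uniformly and independently among those that have a segment of the same type.

With probability at least $0.98$, every adopted type belongs to at least $S=N/(100k\Theta)$ lanes. Given this, two lanes drawn at a stop coincide, or fail to be twins there, with probability at most $1/S+2X/S^2$. There are at most $2kmM^2$ such pairs. Since $\alpha$ grows only logarithmically in $N$, the total failure probability is below $0.1$ for a suitable polynomial $N$. For each leg without a failure, (a) holds, and we choose its helpers greedily to obtain (b).

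A type shared by $t$ lanes is adopted with probability at most $2t/N$, and each draw then selects a given one of them with probability $1/t$. Thus any given lane is drawn with probability at most $2(m+1)M/N$. The chosen lanes and helpers of leg $i$ lie on at most $3(m+1)M^2$ lanes. Each of those equals, or meets a quiet piece of, at most $K+1$ lanes. The choices of different legs are independent, and the pieces considered in (c) are quiet. So (c) fails with probability at most
$$6k^2(m+1)^2M^3(K+1)/N<0.1 .$$
All the conditions can be checked, and we repeat until they hold. ■

From now on, a lane of a segment means only its part within that segment. The segments and stops of a leg form its *track*.

**Cells.** At a stop $x$, each of the $2M$ lanes receives a *blob*. The blob contains the helpers of all pairs that include this lane, together with the following part of the lane.

- For a lane of the preceding segment, it contains the pieces $x-\rho,\dots,x$.
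- For a lane of the following segment, it contains the pieces $x,\dots,\min\{x+q-1,\,x'-\rho-1\}$, where $x'$ is the next stop, or $\infty$ if there is none.

Indices outside the lane are ignored. The blobs of a stop form a *cell* $c$. Its *level* is $h(c)=xr$, and its *center* is any vertex of the anchor. Its *core* is obtained by dropping the lane pieces of index above $x+\rho$.

The following facts are immediate from the definitions.

- Blobs are connected, any two blobs of a cell meet, and a vertex lies in at most $2k$ blobs of a cell. The same holds in the core.
- Helpers have heights in $((x-\rho)r,(x+\rho+1)r)$. Hence the cells of one track are disjoint, and helpers meet their own track only in the core.
- Exposed pieces lie in cells. By Lemma 2(c), different tracks can meet only inside cells of both.
- A cell lies within $\sigma$-distance $2\rho R$ of its center, whose height is within $(\rho+1)r$ of $h(c)$.

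The distance from one center to the next exceeds the difference of their levels by at most $3\rho r$. There are at most $3/R$ segments in all, so these errors sum to at most $R$. Therefore, for cells $c\le c'$ of one track,

$$\big|\operatorname{dist}(c,c')-(h(c')-h(c))\big|\le R,\tag{2}$$

where distances between cells are measured at their centers.

Suppose cells $a\le a'$ of one track meet cells $b\le b'$ of another, respectively. By (2) and the triangle inequality,

$$\big|(h(a')-h(a))-(h(b')-h(b))\big|\le8\rho R+2R\le E.\tag{3}$$

In particular, a cell meets at most $11\rho k$ other cells.

**Removing weak contacts.** Initially all chosen lanes, and their blobs, are *live*. Two cells are *joined* if there is a matching of $\tau$ pairs of live blobs, one from each cell, in which the two blobs of each pair meet.

Suppose two cells have live blobs that meet but the cells are not joined. Take a maximum such matching and kill its lanes, together with their blobs at both ends of their segments. The live blobs of the two cells are then disjoint, so each pair of cells is treated at most once. We repeat until no such pair remains. A segment loses at most $22\rho k\tau=M/2$ lanes.

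Henceforth a cell consists of its live blobs. Thus *any two cells are either joined or vertex-disjoint.*

### C. Step 3: Planning with a Sharing Discount

Define a digraph $\Gamma$ whose nodes are the cells, together with a private source and destination for each leg. These two terminal nodes have levels $0$ and $\operatorname{dist}(s_i,t_i)$. The arcs are of three kinds.

- Each segment gives a *forward* arc, whose length is the difference of the levels of its ends.
- Each segment between two cells also gives a *backward* arc, $2\rho$ times as long.
- Joined cells have *transfer* arcs of length $E$ in both directions.

Backward and transfer arcs are *irregular*. Every arc between cells has length at least $R$. Let $\mu(c,c')$ be the larger of the two distances between $c$ and $c'$ in $\Gamma$. Reversing a path between cells multiplies its length by at most $2\rho$. Since $\sigma\le2\mu$, a $\mu$-ball of radius $Y'\ge R$ contains $O(kY'/R)$ cells.

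A *plan* $Q_i$ is a simple path in $\Gamma$ from the source to the destination of leg $i$. If $n_e^{-i}$ other plans use arc $e$, plan $i$ pays $(1-\gamma n_e^{-i})\operatorname{len}(e)$ for it. Start with every plan on its own track, and replace one plan by a cheaper one for as long as possible. Each replacement decreases Rosenthal's potential [18]

$$\Phi=\sum_e\operatorname{len}(e)\Big(n_e-\gamma\binom{n_e}2\Big),$$

where $n_e$ counts the plans on $e$. Initially $\Phi=1$. Terminal arcs never change and all other lengths are multiples of $r$, so there are at most $1/(\gamma r)$ replacements.

**Lemma 3** *The final plans have the following properties.*

*(a) Their total length is at most $1+2\gamma k$, and they contain at most $k+2\gamma k/R$ irregular arcs.*

*(b) A subpath of a plan from cell $c$ to cell $c'$ has length at most $2\mu(c,c')$.*

*(c) Let $U$ and $W$ be subpaths of $Q_i$ and $Q_j$, with $i\ne j$. If their first cells are within $\mu$-distance $Y'$, and so are their last cells, then $\operatorname{len}(U\setminus Q_j)\le4Y'/\gamma$.*

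*Proof:* We have $(1-\gamma k)\sum_i\operatorname{len}(Q_i)\le\Phi\le1$, which gives the length bound. Up to an error of $3\rho r$ per segment, the length of an arc of $\Gamma$ is at least the distance between its ends. For an irregular arc it is larger by at least $R$. Plans with $t$ irregular arcs therefore have total length at least $1-kR+tR$. This proves (a).

Part (b) holds because a plan pays between half and all of the length of each arc.

For (c), plan $i$ could replace $U$ by $W$ and two connecting paths, and plan $j$ could do the reverse. Neither change is an improvement. Adding the two inequalities gives

$$\gamma\sum_{e\in U}\operatorname{len}(e)(n_e^{-j}-n_e^{-i})+\gamma\sum_{e\in W}\operatorname{len}(e)(n_e^{-i}-n_e^{-j})\le4Y'.$$

The left side equals $\gamma\operatorname{len}(U\setminus Q_j)+\gamma\operatorname{len}(W\setminus Q_i)$. ■

A cell is *used* if it lies on a plan. A used cell is *troubled* if

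1. it is within $\mu$-distance $9\rho Y$ of a cell incident to an irregular or terminal arc of a plan, or
2. it is within $\mu$-distance $Y$ of used cells of two other tracks.

**Lemma 4** *There are at most $P(\gamma/R+\gamma^{-3})$ troubled cells.*

*Proof:* Since $Y/R\le P$, Lemma 3(a) bounds the cells of the first kind.

Each remaining troubled cell gives a triple of used cells on three tracks, pairwise within $2Y$. No plan contains two cells of the triple. Otherwise, by Lemma 3(b), it would connect them by a subpath of length at most $4Y$. That subpath contains a transfer, which would make our cell troubled of the first kind.

Assign each triple to three plans that contain its cells, and fix one of the at most $k^3$ assignments. A cell lies in at most $P$ triples. At the loss of a factor $P$, we may therefore keep only $t$ pairwise disjoint triples.

The three plans order these triples in three ways. For each two of the plans, the comparisons on which they agree form a partial order. Any two triples are comparable in at least one of the three partial orders. Label each triple by the lengths of the longest chains that end at it in these orders. The labels are distinct, so some chain has at least $t^{1/3}$ members.

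Suppose this chain belongs to $Q_i$ and $Q_j$, and apply Lemma 3(c) between its first and last triples. The cells of the chain on $Q_i$ are not on $Q_j$, so each but the last contributes an arc of length at least $R$ to $U\setminus Q_j$. Hence $t^{1/3}\le1+8Y/(\gamma R)$. ■

### D. Step 4: Isolating Two-Track Contacts

Two tracks may still be in contact over a long distance. Typically they run in opposite directions, so that neither leg can afford to move to the other track. We now cut such contacts into isolated parts.

**Lemma 5** *We can change the plans into walks of total length $1+O(\epsilon)$, and find disjoint sets of used cells, called tubes, with the following properties.*

*(a) A tube contains cells of two tracks, and none of them is joined to a used cell outside the tube.*

*(b) Plans cross a tube only along two fixed paths of $\Gamma$, its strands. A strand visits no tube cell twice. Its first and last arcs are not transfers, and its two end cells lie in no tube.*

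*(c) Outside the tubes, only $O(\epsilon/(\rho MR))$ used cells are joined to other used cells.*

*Proof:* Consider two tracks $A$ and $B$, where $B$ has the larger leg number. A *contact* is a joined pair $(a,b)$ of cells, on $A$ and $B$ respectively, that are used at the end of Step 3. Its *offset* is $h(a)-h(b)$. If contacts $(a,b)$ and $(a',b')$ have offsets $o$ and $o'$, then (3) gives

$$o>o'+E\quad\Longrightarrow\quad a>a'\ \text{ and }\ b<b'.\tag{4}$$

In particular, $b\le b'$ implies $o'\le o+E$.

Cut each track into *blocks* at the levels that are multiples of $H$. There are at most $1/H+k$ blocks. Consider a block of $B$ that has no troubled cell and has a contact with $A$. Its *vicinity* consists of the block and the interval of $A$ spanned by the block's contacts.

By (2), the levels in this interval of $A$ differ by at most $4\rho H$. So the vicinity lies within $\mu$-distance $Y/3$ of an untroubled used cell of the block. This has three consequences.

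- A plan that visits either interval traverses all of it, forward.
- No used cell of a third track is joined to the vicinity.
- Vicinities that belong to different pairs of tracks are disjoint.

Let $(a,b)$ and $(a',b')$ be contacts of the block with $b<b'$. A *ride* between them changes every plan through the block. The plan transfers from $b$ to $a$, follows $A$ to $a'$, and transfers to $b'$. The cells strictly between $b$ and $b'$ become unused. If $b=b'$, a ride does nothing.

If the two offsets differ by at most $20E$, a ride adds $O(\rho E)$ to a plan. For $a\le a'$ this follows from (3). For $a>a'$ it holds because $h(a)-h(a')\le20E$.

Let $(a_1,b_1)$ and $(a_2,b_2)$ be contacts of the block with the lowest and highest cell of $B$, and let $o_1,o_2$ be their offsets. If $o_1-o_2\le20E$, make a single ride between them.

Otherwise, we treat the beginning of the block in one of two ways.

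- *Some contact $(a',b')$ has offset in $[o_1-8E,\,o_1-3E)$.* By (4), $b_1<b'<b_2$ and $a'<a_1$. Ride from $(a_1,b_1)$ to $(a',b')$, and let the *middle interval* of the block begin at $b'$. Contacts with $b\le b_1$ have offsets at least $o_1-E$, while those with $b\ge b'$ have offsets below $o_1-2E$.
- *There is no such contact.* Among the contacts with offset at least $o_1-3E$, take one, $(a',b')$, with the highest $b'$. Then $b_1\le b'<b_2$. Ride from $(a_1,b_1)$ to it, and let the middle interval begin just after $b'$. Contacts with $b\le b'$ have offsets at least $o_1-4E$, while those with $b>b'$ have offsets below $o_1-8E$.

Treat the end of the block symmetrically, by reversing both orders and negating the offsets. This gives a ride from a contact $(a'',b'')$, of offset at most $o_2+8E$, to $(a_2,b_2)$. The middle interval ends at $b''$ or just before it. By (4), $b'<b''$ and $a'>a''$.

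Let $I_B$ be the middle interval. If it has contacts, let $I_A$ be the interval of $A$ that they span, and declare $I_A\cup I_B$ a tube.

In both cases above, the stated gap between offsets exceeds $E$. So, by (4), a cell of $B$ that precedes $I_B$ and was not removed by this block has all its contacts above $I_A$. Likewise, such a cell that follows $I_B$ has all its contacts below $I_A$. This proves (a).

It also shows that the rides of other blocks avoid $I_A$, and that $a_1$ and $a_2$ separate $I_A$ from every other tube. The first strand runs forward through $I_A$. The second runs through $I_B$. It enters either directly along $B$, or backward along $A$ to $a'$ and then by a transfer to $b'$. It leaves in one of the two symmetric ways. This proves (b).

Every remaining contact outside the tubes has its cell of $B$ in a block with a troubled cell, or at one of $b_1,b',b'',b_2$. By Lemma 4, the number $J$ of cells counted in (c) satisfies

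$$J\le P(\gamma/R+\gamma^{-3})+O(\rho k)(1/H+k).$$

By Table I, $\rho MR\cdot J=O(\epsilon)$. Finally, the rides add $O(k\rho E)(1/H+k)=O(\epsilon)$ to the total length. ■

### E. Step 5: Choosing the Paths

Consider the used cells outside the tubes, and their components under the relation of being joined. Each component gives a *junction*. If the component has at least two cells, the junction is the union of those cells. If it has one cell, the junction is the core of that cell. Junctions are pairwise vertex-disjoint, and are disjoint from the cells of the tubes.

Counting both directions, a cell has length $O(\rho MR)$ and a core has length $O(\rho^2M^2r)$. There are at most $1/R+k$ cells. By Lemma 5(c), *all junctions together have length $O(\epsilon)$.*

Contract each component to a node, and regard each strand as one arc. Shorten every plan to a simple path. A plan now visits each junction at most once.

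For a segment incident to a junction, each live lane has a *port*: the last vertex of its part in the junction's cell or core, as one moves away from the stop. We will choose one entry port and one exit port for every plan through the junction. The next lemma lets us keep them free.

**Lemma 6** *Every junction has a tangle of order $\kappa$ with the following property. If $Z$ is free and $|Z|<2k$, then for all but $4k^2$ live lanes of any incident segment, the port $z$ satisfies $z\notin Z$ and $Z\cup\{z\}$ is free.*

*Proof:* A set of fewer than $\kappa$ vertices meets fewer than $2k\kappa$ blobs of each cell. Since $\tau\ge4k\kappa$, it misses both blobs of some matched pair for any two joined cells. Hence all blobs of the junction that it misses lie in one component of the remaining graph. Call the other side of a separation small. Any three separators miss a common blob, so this defines a tangle.

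Consider the separations of order $|Z|$ whose small side contains $Z$. One of them has small side $Z$ itself. For two of them, the intersection of the small sides has order at least $|Z|$, because $Z$ is free. By submodularity, their union has order at most $|Z|$, and it is again a small side. So there is a largest such side $A^*$.

Every port that violates the conclusion lies in $A^*$. Its blob must then meet the separator of $A^*$, and at most $2k|Z|\le4k^2$ blobs do so. ■

**Arcs outside the tubes.** For each plan on such an arc, choose a live lane of the segment whose ports are new and keep the port sets at its ends free. This is possible since $M/2>8k^2$. The plan uses the part of the lane between its ports, or between its port and its terminal, in the required direction. A leg without stops uses any one of its chosen lanes.

Each part is no longer than its arc of $\Gamma$. Its inner vertices lie in unexposed pieces, or in a cell that is joined to no used cell, outside the core of that cell. So it shares no link with any other chosen part, junction or tube.

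**Tubes.** The graph of a tube consists of its cells and the live lanes of its strands, cut off at the ports. It shares no link with junctions or with other tubes. At most four segments leave the tube, so a port has at most four links in this graph.

For one strand, draw a uniform live lane for each segment and a uniform matched pair of blobs for each transfer. This selects two blobs in each tube cell of the strand, and they coincide or share a helper. We obtain a random path from an entry port to an exit port. A change of lanes through a helper costs $O(\rho r)$, and a passage through two matched blobs costs at most $E$. So the length of the path is at most a number $\lambda$ that exceeds the length of the strand by $O(\rho r)$ per cell.

A vertex lies in at most two cells of the tube, and in at most $2k$ blobs of each. The path therefore uses any given arc with probability at most
$$\delta=8k/\tau\le\epsilon^2/k .$$
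In other words, the strand supports a unit flow of length at most $\lambda$, with load at most $\delta$ on every arc.

We use the following selection rule twice. Suppose a unit flow from entry ports to exit ports has loads at most $4\delta$ and length at most $\lambda'$. By integrality of minimum-cost flows, its support contains $V=\lfloor1/(4\delta)\rfloor$ link-disjoint paths of mean length at most $\lambda'$. At least $\epsilon V/2$ of them have length at most $(1+\epsilon)\lambda'$. By Lemma 6, at any moment at most $32k^2<\epsilon V/2$ of them have an unsuitable port. We can thus give each plan on the strand a short path while keeping all port sets free.

Apply the rule to the first strand, and let $F$ be the union of the at most $k$ paths chosen. Take the flow of the second strand, add $\delta$ units along the *reverse* of each path of $F$, and cancel flow on opposite arcs. The paths of $F$ are link-disjoint, and the original loads are at most $\delta$. So the result vanishes on every arc of $F$ and has loads at most $2\delta$.

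The added sinks absorb at most $k\delta$ units. A path decomposition therefore still carries at least $1-k\delta$ units from the entry ports to the exit ports of the second strand. Rescaling gives a unit flow that avoids $F$, has loads at most $4\delta$, and has length at most
$$(1+O(\epsilon))\big(\lambda+\delta\rho\,\ell(F)\big).$$
Apply the rule to this flow. Over at most $k$ plans, the second term contributes $O(\epsilon)\ell(F)$.

*Proof of Theorem 2:* Each junction now has a free set of at most $2k$ ports, paired by the plans. Connect them inside the junction by Lemma 1. Together with the paths chosen above, this gives arc-disjoint walks for all legs. Project them to $G$ and shorten them to paths.

Outside the junctions, their length is at most $1+O(\epsilon)$ times the length of the plans, plus $O(k\rho r/R)=O(\epsilon)$. Inside the junctions it is $O(\epsilon)$. By Lemma 5 the total is $1+O(\epsilon)$, as required.

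For fixed $k$, freeness can be tested by enumerating sets of fewer than $2k$ vertices. The paths inside a junction can be found by the polynomial algorithm of Jarry and Pérennes [7] for a fixed number of arc-disjoint paths in a symmetric digraph. All other steps take expected polynomial time. ■

**Algorithm 1: Tag-Free Rounding**

*Input:* an $L$-spread fractional route and arc lengths $w$.

1. Compute link prices and $N$ disjoint shortest lanes for each leg.
2. Sample the tracks, build their cells, and remove weak contacts.
3. Improve the plans under the sharing discount until none can be improved.
4. Insert rides and form the tubes.
5. Choose lanes and tube paths with free ports, and connect the ports inside each junction.

## IV. Evaluation

Our evaluation is analytical.

### A. Throughput and Switch Memory

We return to the objective of [1], which is to route $D\,d_i$ units of every commodity $i$, where $d_i$ is its demand, with $D$ as large as possible. Assume that opposite arcs have equal capacities. Let $n$ be the number of nodes and links, and let $c_{\min}$ be the smallest link or middlebox capacity.

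A *fractional solution* gives each commodity a distribution over middlebox sequences and a fractional route for each sequence. It *achieves* $D$ if these flows, scaled by $D\,d_i$, respect all link and middlebox capacities. Its legs may overlap arbitrarily, as they could with tags. It is $L$-spread if each of its fractional routes is. For fixed $k$, the best $L$-spread solution is found by a linear program of polynomial size.

Let $\varphi_i(v)$ be the expected number of leg visits to $v$ per unit of commodity $i$, counting arrivals and legs that start at $v$. For a large constant $C_1$, put

$$u=\frac{\epsilon^2c_{\min}}{C_1\log n},\qquad \nu_i=\Big\lceil \frac{D\,d_i}u\Big\rceil,\qquad b^*(v)=\sum_i\nu_i\,\varphi_i(v).$$

Thus $b^*(v)$ is the expected number of rules at $v$ if $\nu_i$ tagged routes are sampled for commodity $i$. A commodity with $D\,d_i\le u$ receives a single route.

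**Corollary 1** *Suppose an $L$-spread fractional solution achieves $D$, where $L\ge(8k/\epsilon)^C$, and*
$$b(v)\ge(1+\epsilon)\,b^*(v)+C_1k\epsilon^{-1}\log n\quad\text{for every switch }v.$$
*Then there is a routing on admissible routes that achieves $(1-\epsilon)D$ and satisfies all link, middlebox and memory constraints.*

*Proof:* For commodity $i$, draw $\nu_i$ independent routes. For each, first draw a middlebox sequence, and then draw from the distribution of Theorem 1 with accuracy $\epsilon/8$. Send $D\,d_i/\nu_i\le u$ units on each route.

By (1), every expected load is at most $1+\epsilon/4$ times the capacity. Summing (1) over the arcs entering $v$ and using flow conservation shows that the expected number of rules at $v$ is at most $(1+\epsilon/4)b^*(v)$.

One route adds at most $u$ to a load and at most $k$ to a rule count. By the Chernoff bound and a union bound, with positive probability all rule counts are at most $b(v)$ and all loads are at most $1+\epsilon$ times capacity. Divide all rates by $1+\epsilon$. ■

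In one case the spread assumption is automatic. Suppose every commodity has prescribed middleboxes, and its optimal rate with tags and unlimited memory is at least $L$ times the largest capacity of a link between switches. Then the optimal solution is itself $L$-spread, and Corollary 1 compares tag-free routing with the unrestricted optimum.

### B. Necessity of the Assumptions

**Proposition 1** *(a) With one-way links, for every $L$ there are two legs with an $L$-spread fractional route and no admissible route.*

*(b) In full-duplex networks, the conclusion of Theorem 1 requires $L>k-1$ and $L=\Omega(1/\epsilon)$.*

*(c) High edge-connectivity cannot replace the spread assumption.*

*Proof:* Take an $L\times L$ grid with rows directed right and columns directed up. Replace each grid vertex by a *crossing arc*, whose tail receives the incoming arcs and whose head emits the outgoing arcs. Attach $s_1$ and $t_1$ to the two ends of all rows, and $s_2$ and $t_2$ to the two ends of all columns. The uniform flows on rows and on columns are $L$-spread. By planarity, any two directed paths for the two legs share a crossing arc. This proves (a).

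Now add all reverse arcs. Give crossing links length $0$, links at terminals length $2L$, and all other links length $1$. The fractional route has length $10L-2$. The only shortest paths are the straight rows and columns, and these collide. Every admissible route therefore has length at least $10L-1$. Since (1) bounds the expected length by $(1+2\epsilon)(10L-2)$, we need $L=\Omega(1/\epsilon)$. Also, $k$ legs across $k-1$ parallel links have a $(k-1)$-spread fractional route and no admissible route. This proves (b).

For (c), take a graph with large edge-connectivity and large girth, unit lengths, and two legs from one switch to a neighbor. The shortest fractional route has length $2$, while every admissible route has length at least the girth. ■

## V. Related Work

Cohen et al. [4] introduced randomized rounding under forwarding table limits. The algorithm of [1] extends this approach to service chains and fairness, and our definition of an admissible route comes from that paper. Both works select from a supplied list of paths. Corollary 1 ends with the same kind of sampling, but Theorem 1 constructs the admissible routes and compares them with solutions that may use tags.

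Finding one capacity-respecting walk through ordered waypoints is studied in [5] and [6]. It is NP-hard in directed networks already for one waypoint. In full-duplex networks, feasibility is polynomial for a fixed number of waypoints, by way of [7], and finding a shortest walk is NP-hard for an unbounded number. In a $k$-edge-connected full-duplex network, Edmonds' branching theorem [19] guarantees an admissible route. None of these results bounds the loads in terms of a fractional solution.

Randomized rounding [12] is nearly lossless when each link can accommodate logarithmically many paths. Arguments based on the local lemma [13] replace the dependence on network size by a dependence on path length. Here each arc admits only one leg, and paths may be arbitrarily long.

Rao and Zhou [14] obtain disjoint paths for an inverse polylogarithmic fraction of the optimum when the minimum cut is polylogarithmic in the network size. Chuzhoy and Li [15] obtain such a fraction in all undirected graphs, with congestion two. The closest result that serves all pairs is due to Chalermsook et al. [16], who round concurrent flows with constant congestion and a loss polylogarithmic in the network size. Their slack is smaller than ours when $k$ is large. Theorem 1 needs no dependence on network size, gives arc-disjoint paths, and nearly preserves the load of every arc.

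Several ingredients of our proof are known. Routing through a grid minor comes from the graph minors work of Robertson and Seymour, and we use the rooted form in [8]. The anchors of Lemma 2 are an instance of dependent random choice [17]. Step 3 uses a congestion game potential [18], and the passage from lengths to a distribution follows [11].

## VI. Conclusion

We studied the price of identifying the stage of a service chain by the incoming interface alone. In full-duplex networks this price is a factor $1+\epsilon$ once each leg is spread over $(k/\epsilon)^{O(1)}$ links, however large the network is and however often the legs collide. With symmetric capacities and a small memory margin, both throughput and rule counts are nearly preserved.

The smallest sufficient spread remains open, since our lower bound is only linear in $k$ and $1/\epsilon$. It would also be useful to make the running time polynomial in $k$, which is needed only in the treatment of junctions.
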